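\documentclass[12pt]{amsart}

\usepackage[english]{babel}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[One additional layer]{Approximation by neural networks with one additional layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Thom proved that networks of a given size cannot distinguish a measurable function $f\colon [-1,1]^n\to[-1,1]$, up to an error $\varepsilon$, from a suitable network whose size is bounded independently of $f$ and $n$. We give a short proof that compares the areas of two triangles. The approximating network consists of a single neuron attached to at most $1/\varepsilon^2$ of the test networks.
\end{abstract}

\maketitle

Classical approximation theorems such as \cite{cyb} allow the size of a neural network to depend on the function and on the dimension. Thom \cite{thom} showed that both dependencies disappear when the error is measured by its correlation with networks of a fixed size. His proof follows the Hilbert space approach to Szemer\'edi's Regularity Lemma \cite{ls}. The simplest earlier route to his theorem that we know is the squared-error proof of the regularity lemma of Trevisan, Tulsiani and Vadhan \cite{ttv}, see \cite{hkrr,bghkn,dt}. There one adds a multiple of a test to the current approximation, expands a square, truncates to the permitted interval, and checks that truncating does not increase the error. An induction then assembles the network: every correction costs a layer, and every new test has to be carried through identity layers to the current depth. In this note we replace the squared error by an area whose derivative already contains the truncation. This removes both the comparison of a function with its truncation and the inductive construction of the network. The earlier argument is itself short, so the saving is one of steps rather than pages, but it also reduces the number of additional layers from $\lceil 1/\varepsilon^2\rceil$ to one.

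\vspace{0.2cm}

We work in the setting of \cite{thom}. Fix $q\geq 1$, let $\mu$ be the uniform probability measure on $W_n:=[-1,1]^n$, and put
$$\beta(z):=\max\{-1,\min\{1,z\}\}.$$
A \emph{neuron}, or rectified affine function, on $W_n$ is a map $w\mapsto\beta(\langle w,\xi\rangle+c)$ with weights $\xi\in[-q,q]^n$ and $c\in\mathbb R$. A \emph{layer} is a map between hypercubes all of whose coordinates are neurons. For integers $d\geq1$ and $r\geq0$, a function is \emph{$(d|r)$-representable} if it is a composition
$$W_n\to W_{d_1}\to\cdots\to W_{d_r}\to W_1$$
of $r+1$ layers with $d_1,\dots,d_r\leq d$. The set $F(d,r)$ of these functions contains $0$ and grows with $d$. It also grows with $r$, because the identity of $W_1$ is a neuron.

We only need to combine networks of equal depth, which is the easiest case of \cite[Lemma 1]{thom}.

\begin{lemma}\label{side}
If $k\geq1$, $h_1,\dots,h_k\in F(d,r)$ and $\lambda_1,\dots,\lambda_k\in[-q,q]$, then
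$$\beta(\lambda_1h_1+\cdots+\lambda_kh_k)\in F(kd,r+1).$$
\end{lemma}
\begin{proof}
Run the $k$ networks side by side on the same input, with weight zero between different networks. This computes $(h_1,\dots,h_k)$ in $r+1$ layers of at most $kd$ neurons each. Append the neuron with weights $\lambda_1,\dots,\lambda_k$ and $c=0$.
\end{proof}

The distance between bounded measurable functions on $W_n$, as seen by the tests in $F(d,r)$, is
$$\sigma_{(d|r)}(f,g):=\sup_{h\in F(d,r)}\left|\int_{W_n}h\,(f-g)\,d\mu\right|.$$
A bounded measurable function $u$ is \emph{$(\varepsilon,d|r)$-invisible} if $\sigma_{(d|r)}(u,0)\leq\varepsilon$. The following statement contains \cite[Theorem 3]{thom}.

\begin{theorem}\label{main}
Let $n,d\geq1$ and $r\geq0$ be integers, let $\varepsilon>0$, and put $m=\lceil1/\varepsilon^2\rceil$. Every measurable $f\colon W_n\to[-1,1]$ admits a function $g\colon W_n\to[-1,1]$ for which
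\begin{enumerate}
\item[(i)] $\sigma_{(d|r)}(f,g)\leq\varepsilon$, and
\item[(ii)] $g$ is $(md|r+1)$-representable, and hence $(2^md|r+m)$-representable.
\end{enumerate}
Thus $f$ is the sum of the representable function $g$ and the $(\varepsilon,d|r)$-invisible function $f-g$.
\end{theorem}

The proof uses no outside result, but its ingredients are not new. Approximation by one truncated sum of $O(1/\varepsilon^2)$ tests is due to \cite{ttv}. The area $A$ below is, up to sign, the matching loss of Auer, Herbster and Warmuth \cite{ahw}. An equivalent potential, written in algebraic form, is used for truncated sums in \cite{ddfs}, and \eqref{small} is the usual descent estimate of smooth optimization. Gopalan et al.\ \cite{ghkrw} obtain small correlations by minimizing matching losses with an $\ell^1$-penalty on the coefficients. Since we have to count neurons, we charge a fixed price per summand instead, much as \cite{bghkn} does for the squared error. Our contribution is to combine these ideas so that a single extremal choice gives both assertions.

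\begin{proof}
For a bounded measurable function $s\colon W_n\to\mathbb R$, consider the mean signed area
$$A(s):=\int_{W_n}\int_0^{s(w)}\bigl(f(w)-\beta(z)\bigr)\,dz\,d\mu(w).$$
As $|f|\leq1$ and $\beta$ is odd, the inner integral is at most $\int_0^{|s(w)|}(1-\beta(z))\,dz$. Therefore
\begin{equation}\label{large}
A(s)\leq\int_0^\infty(1-\beta(z))\,dz=\frac12.
\end{equation}
As $\beta$ is $1$-Lipschitz, replacing it by its value at an endpoint of an interval of length at most $\varepsilon$ changes its integral over that interval by at most $\int_0^\varepsilon t\,dt=\varepsilon^2/2$. For $h\in F(d,r)$, we apply this between $s(w)$ and $s(w)\pm\varepsilon h(w)$ and get
\begin{equation}\label{small}
A(s\pm\varepsilon h)-A(s)\geq\pm\varepsilon\int_{W_n}h\,(f-\beta(s))\,d\mu-\frac{\varepsilon^2}{2}.
\end{equation}

Now take the largest integer $k\geq0$ for which some sum
$$s=\pm\varepsilon h_1\pm\cdots\pm\varepsilon h_k,\qquad h_1,\dots,h_k\in F(d,r),$$
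with repetitions allowed, satisfies $A(s)\geq k\varepsilon^2/2$. It exists, since the empty sum qualifies and \eqref{large} forces $k\leq1/\varepsilon^2$. Fix such a sum $s$ and put $g:=\beta(s)$. By maximality of $k$, the left side of \eqref{small} is less than $\varepsilon^2/2$ for both signs and every $h\in F(d,r)$. Hence $|\int h\,(f-g)\,d\mu|<\varepsilon$, which proves (i).

If $k=0$, then $g=0$. Otherwise $1\leq k\leq1/\varepsilon^2$ gives $\varepsilon\leq1\leq q$, and $g\in F(kd,r+1)$ by Lemma \ref{side}. Since $k\leq m\leq2^m$ and $m\geq1$, assertion (ii) follows in both cases.
\end{proof}

The squared-error argument depends on the projection inequality $|a-\beta(z)|\leq|a-z|$ for $|a|\leq1$, and its network on the identity $\beta(a)=a$. Neither was used to obtain (i) with $g\in F(md,r+1)$. Indeed, for $\varepsilon\leq1$ the same proof gives this conclusion, with $m=\lceil2C/\varepsilon^2\rceil$, for every odd $1$-Lipschitz activation $\beta\colon\mathbb R\to[-1,1]$ such that $C:=\int_0^\infty(1-\beta(z))\,dz$ is finite. An example is $\beta=\tanh$, for which both properties fail and $C=\log2$.

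\end{document}
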